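\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Tl}{\mathsf{T}_{\mathsf{learn}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}

\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Learning Non-Stationary User Preferences by Random Restarts}
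\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online collaborative filtering serves each user by drawing on the ratings of others, so a change in one user's taste can harm many users. Huleihel, Pal and Shayevitz stated a reward bound for this setting, and analyzed it by tracking which changes their algorithm has detected. We give a short proof of a corrected form of their theorem, consisting of one lemma and a counting argument. The literal statement cannot be proved: under its hypotheses no algorithm meets the bound, and the original algorithm can fail even after the hypotheses are repaired. We assume in addition that there are enough users and that users of one type find the same items likable. We then obtain the original inequality, with its constants and its full range of horizons, for a simpler algorithm that restarts at random times and never looks for changes.
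\end{abstract}

\section{Introduction}

A recommendation system that never shows a user the same item twice has to learn about each item from other users. User-based \emph{collaborative filtering} (CF) does so by finding people with similar past ratings and letting them vote. When users fall into a few latent types that are fixed in time, this method is nearly optimal after a short learning period \cite{BCS14,HR17}.

Huleihel, Pal and Shayevitz \cite{HPS21} extended the model by letting users move between types. Their algorithm, \textsc{Collaborative}, clusters the users at the start of each batch, tests them again at random times, matches new clusters to old ones, and removes those who have moved. Their main result \cite[Theorem~1]{HPS21} is the reward bound \eqref{eq:hps} below. Its proof uses three lemmas, three cases for the behavior of the clusters, further sub-cases for users who move during a test, and a separate regret term for undetected users. The question we take up is \emph{how little of this is needed to obtain the bound}.

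Two observations remove most of it. First, suppose that all votes are collected in a short phase and then frozen. A user who moves after the phase then harms nobody else, and a few users who move during the phase are outvoted. Nothing has to be detected, and no partition has to be formed or matched. Second, all items used for learning can be drawn before the first round. The votes are then independent of past exploitation, so the rule against repeated items creates no bias.

\medskip
\noindent\textbf{Main Contributions.} Theorem~\ref{thm:main} gives a reward bound from which \eqref{eq:hps} follows by comparing terms. Its proof is self-contained apart from textbook inequalities. It is not a proof of \cite[Theorem~1]{HPS21} as printed, because that statement is false. We depart from it in three ways, each backed by a counterexample in Section~\ref{sec:counter}.
\begin{enumerate}
\itemsep 0.1em
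\item Users of the same type are assumed to have the same likable items. The proof of \cite[Lemma~3]{HPS21} uses this tacitly, when it treats the ratings of a user's neighbors as having that user's own bias.
\item The number of users is bounded from below. A condition of this kind appears in \cite[Lemma~3]{HPS21}, but not in the theorem.
\item The algorithm is a simplified version of \textsc{Collaborative}. The original can lose a constant fraction of the reward when one user moves once.
\end{enumerate}
There is also a discrepancy in the variation budget $\sV_1$, which is defined in \cite{HPS21} as the largest number of changes of one user, but is used in the proof as the number of rounds at which some user changes. We treat both readings. The first is harder, and for short horizons we need a larger population to recover its exact constants.

\medskip
\noindent\textbf{Related Work.} The model, the target bound, and the use of coin flips to trigger tests all come from \cite{HPS21}. The experiments there already omit the variation test and use a neighbor list for each user, without an analysis of that variant. We know of no other proof of the bound. The static ingredients are due to Bresler, Chen and Shah \cite{BCS14}: common random items to find neighbors, private random items to collect votes, and the tolerance of a proportion of wrong neighbors comparable to the noise margin. Our Lemma~\ref{lem:vote} is a compact version of their argument. Our added assumption is the definition of a type in Heckel and Ramchandran \cite{HR17}, who also collect votes in scheduled rounds. For other results on CF with fixed preferences and limited repetition, see \cite{BK17,PSSJ23}.

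Restarting a static algorithm under a variation budget is a standard method for bandits \cite{BGZ14}, and is part of \textsc{Collaborative} too. Li, Wu and Wang \cite{LWW20} combine clustering with change detection for linear bandits, where there is no rule against repetition. What we add to these ideas is the combination of frozen votes with items reserved in advance, the resulting count of lost rounds, and the counterexamples.

\section{Model and Learning Problem}\label{sec:model}

We recall the setting of \cite{HPS21}.

\medskip
\noindent\textbf{Static Model.} There are $\sN$ users, $\sM$ items and $\sT\le\sM$ rounds. User $u$ has one of $\sK<\sN$ types and a hidden preference vector $\bp_u\in[0,1]^{\sM}$. In round $t$ the algorithm gives each user $u$ an item $\pi_{u,t}$ that $u$ has not received before. On receiving item $i$, the user rates it $+1$ with probability $p_{ui}$ and $-1$ otherwise, using fresh independent randomness. The item is \emph{likable} for $u$ if $p_{ui}>1/2$.

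\medskip
\noindent\textbf{User Variations.} The type $\calT_u(t)$ may depend on the round, and the vector $\bp_u(t)$ changes only when the type does. These trajectories are arbitrary, but fixed before the algorithm runs. Write $c_{u,t}\triangleq\mathds{1}[\calT_u(t)\ne\calT_u(t+1)]$ for $t<\sT$, and let
\[
\sV_1\triangleq\max_u\sum_t c_{u,t},\qquad
\sV_2\triangleq\frac1\sN\sum_u\sum_t c_{u,t},\qquad
\sV_*\triangleq\sum_t\max_u c_{u,t}.
\]
Thus $\sV_2\le\sV_1\le\sV_*$. The first two are the budgets defined in \cite{HPS21}, and are known to the learner. The third is the quantity that is counted batch by batch in \cite[Appendix~A]{HPS21} and then summed under the name $\sV_1$.

\medskip
\noindent\textbf{Learning Problem and Reward.} Performance is measured by the expected number of likable recommendations per user,
\[
\s{reward}(\sT)\triangleq\frac1\sN\sum_{u\in[\sN]}\sum_{t\in[\sT]}\pr\big[p_{u\pi_{u,t}}(t)>1/2\big].
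\]
The \emph{regret} is $\sT-\s{reward}(\sT)$.

\section{Algorithms and Theoretical Guarantees}\label{sec:main}

We first describe the algorithm \textsc{Restart}, which is summarized in Procedure~\ref{alg:restart}. Its parameters are a probability $p$, a threshold $\lambda$, and positive integers $m$ and $r$. Put $\ell\triangleq m+r$.

\paragraph{Batches.} Draw independent $\s{Bern}(p)$ coins $\Theta_1,\dots,\Theta_{\sT}$. The first batch starts in round $1$. Every batch opens with a \emph{learning phase} of $m$ \emph{test} rounds followed by $r$ \emph{probe} rounds, cut short if the horizon is reached. After the phase, round $t$ is an \emph{exploitation} round if $\Theta_t=0$, and is the first round of a new batch if $\Theta_t=1$. The coins therefore determine the whole schedule.

\paragraph{Reserved items.} The test rounds of all batches are assigned items drawn uniformly without replacement from $[\sM]$. These items are common to all users, and we denote their set by $\calQ$. Then, independently for each user, the probe rounds of all batches are assigned items drawn uniformly without replacement from $[\sM]\setminus\calQ$. The test items and the probe items of $u$ are \emph{reserved} for $u$.

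\paragraph{Exploitation.} Let $X_{uv}$ be the number of test rounds of the current batch in which $u$ and $v$ gave equal ratings. Let $R_{vi}$ be the rating that $v$ gave to $i$ in a probe round of the current batch, or $0$ if there was none. The neighbors and scores of $u$ are
\begin{equation}\label{eq:score}
\s{neigh}(u)\triangleq\{v\in[\sN]:X_{uv}\ge\lambda m\},\qquad
S_{ui}\triangleq\sum_{v\in\s{neigh}(u)}R_{vi}.
\end{equation}
They stay fixed until the batch ends.

\begin{algorithm}[t]
\caption{\textsc{Restart}$(p,\lambda,m,r)$}\label{alg:restart}
\begin{algorithmic}[1]
\STATE Draw the coins, then all test items, then all probe items.
\FOR{$t=1,\dots,\sT$ and every user $u$}
\IF{$t$ lies in a learning phase}
\STATE Recommend the item assigned to $u$ for round $t$.
\ELSE
\STATE Recommend an item maximizing $S_{ui}$ among those neither reserved for nor consumed by $u$.
\ENDIF
\ENDFOR
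\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Theoretical performance guarantee.} Fix $\delta,\nu\in(0,1)$. Throughout, every type has at least $\nu\sN$ users in every round. The following conditions are also imposed in every round. The first three are those of \cite{HPS21}.
\begin{itemize}
\itemsep 0.2em
\item[\textbf{A1}] \textbf{Margin.} $|p_{ui}-1/2|\ge\Delta$ for all $u$ and $i$, where $0<\Delta\le1/2$.
\item[\textbf{A2}] \textbf{Enough likable items.} Each user has at least $\mu\sM$ likable items.
\item[\textbf{A3}] \textbf{Separation.} The product $\langle2\bp_u-\mathbf1,2\bp_v-\mathbf1\rangle$ is at most $4\gamma_1\Delta^2\sM$ for users of different types and at least $4\gamma_2\Delta^2\sM$ for users of the same type, where $0\le\gamma_1<\gamma_2\le1$.
\item[\textbf{A4}] \textbf{Common likable set.} Users of the same type have the same likable items.
\end{itemize}

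\begin{example}
Assumption \textbf{A4} holds when each type has a single preference vector, as in \cite{BCS14}, but it also allows the vectors within a type to differ. It follows from \textbf{A3} when $\Delta=1/2$ and $\gamma_2=1$. It excludes the independent private coordinates permitted in the examples of \cite{HPS21}.
\end{example}

Let $a\vee b$ and $a\wedge b$ denote the maximum and the minimum. We assume $\delta+\mu<1$, since otherwise random recommendations already earn $(1-\delta)\sT$. Writing $\sL$ for the quantity $\s{T_{static}}$ of \cite{HPS21}, set
\begin{align*}
\sL&\triangleq\frac{2\log(3\sN^2/\delta)}{\Delta^4(\gamma_2-\gamma_1)^2},&
\kappa&\triangleq(1-\delta-\mu)\sL,\\
\Tl&\triangleq\Big[1\vee\frac{3\sV_2}{2\nu(1-\delta-\mu)}\Big]\sL,&
\Delta_{\sT}&\triangleq\sT\wedge\sqrt{\frac{2\nu\sT\kappa}{3\sV_2}},
\end{align*}
with $\Delta_{\sT}=\sT$ if $\sV_2=0$. The claim of \cite[Theorem~1]{HPS21} is that, under \textbf{A1}--\textbf{A3}, \textsc{Collaborative} earns at least $\mu\sT$ when $\sT<\Tl$, and that for $\Tl\le\sT\le\mu\sM$,
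\begin{equation}\label{eq:hps}
\begin{split}
\s{reward}(\sT)\ge(1-\delta)\sT&-\Bigg(\kappa\vee\sqrt{\frac{3\sV_2\sT\kappa}{2\nu}}\Bigg)-2\sV_1\sL-2\sqrt{\sV_1\sT\sL}\\
&-\Bigg(\frac{3\sV_2\sT}{2\nu}\wedge\sqrt{\frac{3\sV_2\sT\kappa}{2\nu}}\Bigg).
\end{split}
\end{equation}

When $\sT<\Tl$, we recommend the items in uniformly random order. Otherwise we run \textsc{Restart} with
\begin{equation}\label{eq:param}
p=2\sqrt{\frac{\sV_1}{\sT\sL}},\quad
\lambda=\frac12+(\gamma_1+\gamma_2)\Delta^2,\quad
m=\left\lceil\frac{\log\frac{8}{\delta\Delta\nu}}{2\Delta^4(\gamma_2-\gamma_1)^2}\right\rceil,\quad
r=\left\lceil\frac{2\log\frac{2\sM}{\delta}}{3\Delta^2}\right\rceil.
\end{equation}
Here $p<1$, because $\sV_1<\sT$ and $\sL>4$.

\begin{theorem}\label{thm:main}
Assume \textbf{A1}--\textbf{A4} and $\sN\ge4\sM/\nu$. If $\sT<\Tl$, then $\s{reward}(\sT)\ge\mu\sT$. If $\Tl\le\sT\le\mu\sM$, then $\ell\le\sL/2$ and
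\begin{equation}\label{eq:main}
\s{reward}(\sT)\ge(1-\delta)\sT-\frac\kappa2-2\sqrt{\sV_1\sT\sL}-\ell\cdot\Big(\sV_*\wedge\frac{4\sV_2}{\Delta\nu}\Big).
\end{equation}
In particular, in this range of horizons:
\begin{enumerate}
\itemsep 0.1em
\item[(a)] inequality \eqref{eq:hps} holds with $\sV_1$ read as $\sV_*$;
\item[(b)] inequality \eqref{eq:hps} holds exactly as written if $\sN\ge\big(\frac{8}{\delta\Delta\nu}\big)^{1/(2\Delta)}$, and also if $\sT\ge\Tl/\Delta^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. In \eqref{eq:main}, the term $\kappa/2$ pays for the first learning phase. The square root balances the cost of later phases against the wait for the next restart. The last term pays for phases during which many users move.

Part (a) is the inequality that the argument of \cite{HPS21} addresses. That argument assumes $\sN=\Omega(\frac{\sM}{\nu}\log\frac1\delta+(3/\delta)^{1/\alpha})$, where $\alpha$ is an exploration exponent, so for $\delta\le1/2$ our condition $\sN\ge4\sM/\nu$ is of no larger order. Part (b) covers the smaller budget $\sV_1$. Its population threshold depends only on $\delta$, $\Delta$ and $\nu$, so for fixed values of these it follows from $\sN\ge4\sM/\nu$ once $\sM$ is large. If both conditions in (b) fail, we obtain \eqref{eq:hps} with its last term multiplied by $4/(3\Delta)$.

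\section{Counterexamples}\label{sec:counter}

This section explains the corrections, and is not used in the proof of Theorem~\ref{thm:main}. Take
\[
\Delta=\tfrac12,\qquad\gamma_1=0,\qquad\gamma_2=\tfrac12,\qquad\delta=\tfrac1{10},\qquad\nu=\tfrac13,
\]
so that ratings are noiseless, and let $\sT\to\infty$ through even integers. Every instance below has $\sN\le\sT^2$, $\sV_*\le1$, $\mu\le1/2$ and $\sT\le\mu\sM$. Hence $\sL$ and $\Tl$ are $O(\log\sT)$, and \eqref{eq:hps} promises a reward of $0.9\,\sT-o(\sT)$ under either reading of $\sV_1$.

We first show that neither added hypothesis can simply be dropped.

\begin{proposition}\label{prop:any}
Let $\sK=1$, $\sM=16\sT$ and $\mu=1/8$. For every algorithm there is
\begin{enumerate}
\itemsep 0.1em
\item[(i)] a static instance with $\sN=\sT^2$ that satisfies \textbf{A1}--\textbf{A3} and has $\s{reward}(\sT)\le\sT/7$;
\item[(ii)] a static instance with $\sN=2$ that satisfies \textbf{A1}--\textbf{A4} and has $\s{reward}(\sT)\le2\sT/7$.
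\end{enumerate}
\end{proposition}

\begin{proof}
Give each user a uniformly random likable set of size $\sM/8$. The sets are independent in (i) and equal in (ii). Two such sets differ in at most $\sM/4$ items, so the inner product in \textbf{A3} is always at least $\sM/2$, as required.

Call an item \emph{new} if it has not been shown in an earlier round to the user in question in (i), or to either user in (ii). Given the past, a new item is likable with probability at most $(\sM/8)/(\sM-2\sT)=1/7$. In (i) every recommendation is new. In (ii) the reward per user is at most the number of distinct likable items shown, and there are at most $2\sT$ new recommendations. The bounds thus hold on average over the instance, and so for some instance.
\end{proof}

Next we show that the algorithm has to change. We use the following features of \textsc{Collaborative}, whose theorem allows $\alpha\in(0,4/7]$ and, for our parameters, $\lambda\in(3/8,5/8)$. A batch has length $\Delta_{\sT}$ and opens with a test on $\sL$ common random items (rounded to an integer). Users are joined if they agree on at least a $\lambda$ fraction of them. If the resulting graph is a disjoint union of cliques, these are the clusters; otherwise all users form one cluster. Further tests start with probability $\sqrt{\sV_1/(\sT\sL)}$ per round. They remove a user only if the new clusters map one-to-one to the initial ones and the user has changed cluster under this map. Outside tests, the algorithm explores with probability $\sN^{-\alpha}$. Otherwise it gives each remaining user the unconsumed item of highest score, the scores being common to an initial cluster. Ties are left unspecified in \cite{HPS21}; we break them by an ordering of the items common to all users.

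\begin{proposition}\label{prop:alg}
Fix $\alpha>0$ and $\lambda\le5/8$. There are instances satisfying \textbf{A1}--\textbf{A4}, with $\sM=2\sT$, $\mu=1/2$, $\sN=\sT^2$ and a single change of type, on which \textsc{Collaborative} earns at most $3\sT/4+o(\sT)$.
\end{proposition}

\begin{proof}
Take two types with $\sN/2$ users each. Their likable sets $A_1,A_2$ have size $\sM/2$ and share $\sM/4$ items, so the inner product across types is zero. One user switches type halfway through the first test. Then $\sV_2=1/\sN$ and $\Delta_{\sT}=\sT$, so there is one batch.

With probability $1-o(1)$, the switching user agrees with each of the two types on a fraction $3/4+o(1)$ of the test. The graph is then connected, and the initial partition has one cluster. A later partition maps one-to-one to it only if it too has one cluster. Hence nobody is ever removed, and all users have the same scores throughout.

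On this event, consider non-switching users $u,v$ of types $1,2$, and their sets $C_u,C_v$ of consumed items. A round in which both exploit cannot increase $|C_u\triangle C_v|$. Indeed, if they receive different items, the higher-ranked one was already consumed by the other user, and so leaves the symmetric difference. Every other round adds at most $2$, and the expected number of such rounds is $O(\sL+\sqrt{\sT\sL}+\sT\sN^{-\alpha})=o(\sT)$. At the end, the two users have together received
\[
|C_u\cap A_1|+|C_v\cap A_2|\le|C_u|+|A_1\cap A_2|+|C_u\triangle C_v|=\tfrac32\sT+|C_u\triangle C_v|
\]
likable items. Pair off the users across types and take expectations. The pair containing the switching user adds at most $2\sT/\sN$ to the reward.
\end{proof}

\section{Conclusion and Outlook}

Once its hypotheses are repaired, the reward bound of \cite{HPS21} can be reached without change detection. It is enough to freeze the votes, reserve the learning items, and restart at random. We do not know whether the exact constants in part (b) can be attained for all horizons under $\sN\ge4\sM/\nu$ alone. It would also be interesting to find a bound that degrades gradually as \textbf{A4} is relaxed, and to tune the restart rate without knowing $\sV_1$.

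\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

A uniformly random item is likable with probability at least $\mu$, which settles the case $\sT<\Tl$. Assume from now on that $\Tl\le\sT\le\mu\sM$. Besides Markov's inequality, we use two classical facts. \emph{Hoeffding's lemma} \cite{Hoe63} says that $\bE e^{hZ}\le e^{h\bE Z+h^2/8}$ for every random variable $Z\in[0,1]$ and every real $h$. \emph{Maclaurin's inequality} \cite{HLP52} says that, for nonnegative $\phi_1,\dots,\phi_{\sM}$, the average of $\prod_{i\in J}\phi_i$ over all $m$-subsets $J\subseteq[\sM]$ is at most $(\sM^{-1}\sum_i\phi_i)^m$.

For $s\in[\sT]$, let $I_s\triangleq\{s,\dots,s+\ell-1\}\cap[\sT]$. Call $s$ \emph{crowded} if more than $\Delta\nu\sN/4$ users have a non-constant type on $I_s$. An exploitation round $t$ of a batch starting at $s$ is \emph{spoiled for $u$} if $s$ is crowded or the type of $u$ is not constant on $\{s,\dots,t\}$. Which rounds are spoiled depends only on the coins and the fixed trajectories. We show that the other exploitation rounds succeed, and then count.

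\subsection{The Static Regret}

\begin{lemma}[Voting Lemma]\label{lem:vote}
Condition on the coins. If the exploitation round $t$ is not spoiled for $u$, then $\pi_{u,t}$ is likable for $u$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $s$ be the first round of the batch. Call a user \emph{steady} if its type is constant on $I_s$. Types and preferences below are those of round $s$; for $u$ they are also those of round $t$.

\emph{Neighbors.} Fix a steady $v\ne u$. The two users agree on item $i$ with probability $a_i=\frac12+\frac12(2p_{ui}-1)(2p_{vi}-1)$. Put $\varepsilon=(\gamma_2-\gamma_1)\Delta^2$. By \textbf{A3}, the mean $a$ of the $a_i$ is at least $\lambda+\varepsilon$ if their types are equal, and at most $\lambda-\varepsilon$ otherwise. The test items of the batch form a uniform $m$-subset $J$, so the two facts above give
\[
\bE e^{hX_{uv}}=\bE\prod_{i\in J}(1-a_i+a_ie^h)\le(1-a+ae^h)^m\le e^{hma+mh^2/8}.
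\]
Say that a steady $v$ is \emph{misjudged} if it is a neighbor of $u$ of another type, or a non-neighbor of the same type. Markov's inequality with $h=\pm4\varepsilon$ bounds the probability of this by $e^{-2m\varepsilon^2}\le\delta\Delta\nu/8$. User $u$ itself is never misjudged. By Markov's inequality again, with probability at least $1-\delta/2$ at most $\Delta\nu\sN/4$ users are misjudged.

Condition on any outcome of all test items and test ratings for which this holds. Since $s$ is not crowded, at most $\Delta\nu\sN/2$ users are misjudged or not steady. Let $g$ be the number of steady neighbors of $u$'s type, let $b$ be the number of other neighbors, and put $n=g+b$. Using $\Delta\le1/2$,
\[
g\ge\nu\sN-\tfrac12\Delta\nu\sN\ge\tfrac34\nu\sN,\qquad
(1+\Delta)b\le\tfrac32\cdot\tfrac12\Delta\nu\sN\le\Delta g.
\]
The second inequality rearranges to
\begin{equation}\label{eq:drift}
2\Delta g-b\ge\Delta n.
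\end{equation}

\emph{Votes.} Fix $i\notin\calQ$. Let $\sigma_i=1$ if $i$ is likable for $u$ and $\sigma_i=-1$ otherwise, and put $Y_v=\sigma_iR_{vi}$. The probe items were drawn in advance, independently across users given $\calQ$. Under our conditioning the $Y_v$ are therefore independent, and each is nonzero with probability $q=r/(\sM-|\calQ|)$. By \textbf{A1} and \textbf{A4}, $\bE Y_v\ge2\Delta q$ for the $g$ steady neighbors of $u$'s type, while $\bE Y_v\ge-q$ for the others. By \eqref{eq:drift}, these means sum to at least $\Delta qn$. For $h>0$ we have
\[
\bE e^{-hY_v}=1+q(\cosh h-1)-\bE[Y_v]\sinh h.
\]
Choose $h$ with $\tanh h=\Delta$, so that $\cosh h-\Delta\sinh h=\sqrt{1-\Delta^2}\le1-\Delta^2/2$. Using $1+x\le e^x$,
\[
\pr[\sigma_iS_{ui}\le0]\le\prod_{v\in\s{neigh}(u)}\bE e^{-hY_v}\le e^{qn(\cosh h-1-\Delta\sinh h)}\le e^{-qn\Delta^2/2}\le\frac{\delta}{2\sM}.
\]
The last step uses $qn\ge\frac r\sM\cdot\frac34\nu\sN\ge3r$ and \eqref{eq:param}. Take a union bound over $i$ and remove the conditioning on the tests. With probability at least $1-\delta$, every likable item outside $\calQ$ has a positive score and every other item outside $\calQ$ has a negative score.

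\emph{Availability.} Each item reserved for $u$ or already consumed by $u$ belongs to its own round, different from $t$. There are thus at most $\sT-1<\mu\sM$ such items, and they include $\calQ$. By \textbf{A2} some likable item is still eligible. On the event above, the eligible item of highest score is therefore likable.
\end{proof}

\subsection{Regret Due To Variations}

If $\sV_1=0$, no round is spoiled. Suppose that $\sV_1\ge1$. For any $s$, given $\Theta_1,\dots,\Theta_s$, the expected number of exploitation rounds after $s$ in the batch containing $s$ is at most $\sum_{j\ge1}(1-p)^j\le1/p$, because each such round needs one more coin to equal zero.

A change of $u$ between rounds $s$ and $s+1$ therefore accounts for at most $1/p$ rounds spoiled by $u$'s own movement, in expectation. Averaged over the users, this gives $\sV_2/p$.

Each change lies in at most $\ell$ of the windows $I_s$. A crowded window contains at least one of the $\sV_*$ change times, and more than $\Delta\nu\sN/4$ of the $\sN\sV_2$ individual changes. Hence the number of crowded $s$ is at most $\ell\,\s{W}$, where
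\[
\s{W}\triangleq\sV_*\wedge\frac{4\sV_2}{\Delta\nu}.
\]
A batch starts at a given $s>1$ with probability at most $p$, and this event is determined by $\Theta_1,\dots,\Theta_s$. Allowing also for $s=1$, batches with a crowded start contain at most $(1+p\ell\,\s{W})/p$ exploitation rounds in expectation. Since $\sV_2+1\le2\sV_1$, the expected number of spoiled rounds per user is at most
\begin{equation}\label{eq:spoiled}
\frac{\sV_2+1}{p}+\ell\,\s{W}\le\sqrt{\sV_1\sT\sL}+\ell\,\s{W}.
\end{equation}

\subsection{Regret Due To Learning}

We first bound $\ell$. Let $\Lambda=\log(3\sN^2/\delta)\ge3$ and $\rho=\Lambda^{-1}\log\frac8{\delta\Delta\nu}$. From $\sL\ge2\Lambda/\Delta^4$ we get $\Delta\sL\ge24$. By \eqref{eq:param} and $\sN\ge\sM$, we have $m\le\rho\sL/4+1$ and $r\le2\Lambda/(3\Delta^2)+1\le\Delta\sL/6+1$. Therefore
\begin{equation}\label{eq:length}
\ell\le(\rho+\Delta)\sL/4.
\end{equation}
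Moreover $\nu\sN\ge\sM\ge\sT\ge\sL\ge24/\Delta$, so $\rho\le1$ and $\ell\le\sL/2$.

Given the coins, the item a user receives in any one learning round is uniform on $[\sM]$. Such a round has regret at most $1-\mu=\delta+(1-\delta-\mu)$. The expected number of batches is at most $1+p\sT$. Beyond $\delta$ per round, learning thus costs at most
\begin{equation}\label{eq:learn}
(1-\delta-\mu)\,\ell\,(1+p\sT)\le\frac\kappa2+\sqrt{\sV_1\sT\sL}.
\end{equation}

\subsection{Collecting Terms}

Charge $\delta$ to every round. By Lemma~\ref{lem:vote}, this covers the exploitation rounds that are not spoiled. Adding \eqref{eq:spoiled} and \eqref{eq:learn} proves \eqref{eq:main}.

Part (a) follows from $\sV_1\le\sV_*$ and $\ell\,\s{W}\le\sL\sV_*/2$.

For part (b), let $A$ be the maximum and $B$ the minimum that appear in \eqref{eq:hps}. Then $A\ge\kappa$ and $A\ge B=3\sV_2\Delta_{\sT}/(2\nu)$. The definitions of $\Delta_{\sT}$ and $\Tl$, together with $\sT\ge\Tl$, give
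\[
\Delta_{\sT}\ge\sL\sqrt{\sT/\Tl}\ge\sL.
\]
If $\sN\ge(\frac8{\delta\Delta\nu})^{1/(2\Delta)}$, then $\rho\le\Delta$, and \eqref{eq:length} gives $\ell\le\Delta\sL/2$. If instead $\sT\ge\Tl/\Delta^2$, then $\sL\le\Delta\cdot\Delta_{\sT}$. In both cases $\ell\le\Delta\cdot\Delta_{\sT}/2$, and so
\[
\frac\kappa2+\ell\,\s{W}\le\frac A2+\frac{2\sV_2\Delta_{\sT}}{\nu}=\frac A2+\frac43B\le A+B.
\]
Thus \eqref{eq:main} implies \eqref{eq:hps}, even with the term $2\sV_1\sL$ deleted. If neither condition holds, we still have $\ell\le\Delta_{\sT}/2$ and hence $\ell\,\s{W}\le\frac{4}{3\Delta}B$, as stated after the theorem. \qed

\end{appendices}

\end{document}
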